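# PDDL Axioms Compile into Datalog at the Price of Ordering the Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

PDDL axioms have the expressive power of least fixed point logic, while planners often work with the weaker stratified Datalog. Grundke and Röger (2026) leave open whether additional actions can close this gap. We call a compilation *symmetric* if the facts it adds to the initial state depend only on the set of objects and treat them all alike. On tasks with $n$ objects, a symmetric compilation into stratified Datalog needs at most $n$ additional actions, which put the objects in order. We prove that no smaller exponent works for all domains. For every $k$ there is a domain with one $k$-ary axiom, over basic predicates of arity at most $k+1$, for which every symmetric compilation needs $\Omega((n/\log n)^{k/(k+1)})$ additional actions. The bound rises to $\Omega(n)$ if the compiled actions have no universal effects, and to $\Omega((n/\log n)^k)$ if they have no parameters.

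The cost almost vanishes if static facts may supply a numbering of the objects and small arithmetic tables. For every $\varepsilon>0$, a query computable in time $O(n^a)$ on a random access machine, input and output included, then has a semipositive Datalog program of ground size $O(n^{a+\varepsilon})$. Negated derived predicates and universal quantifiers can thus be eliminated together, with unchanged plans and an arbitrarily small increase in the exponent of the standard bound on the grounding.

## 1 Introduction

A planning domain describes how actions change the *basic* predicates of a state. It can also contain axioms, which define *derived* predicates by recursion. For example, if $M$ is the move relation of a two-player game, then

$$S(x)\leftarrow\exists y\,\big(M(x,y)\land\forall z\,(M(y,z)\to S(z))\big)\tag{1}$$

defines the positions from which the player to move can force a win.

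Grundke and Röger (2026) show that PDDL axioms express exactly the queries of least fixed point logic. Stratified Datalog, the normal form used by Fast Downward (Helmert 2009), cannot express axiom (1) (Kolaitis 1991; see also Dahlhaus 1987). So no rewriting of the axioms alone reaches this normal form.

Their paper ends with two issues. The first is whether a compilation into stratified Datalog becomes possible if plans may grow, in the style of Nebel (2000) and Thiébaux, Hoffmann, and Nebel (2005). The second is that their elimination of negated derived predicates doubles arities, which squares the number of ground derived atoms.

Known results give a first answer. On ordered objects, Datalog can replace a universal quantifier with a loop (Papadimitriou 1985; Blass and Gurevich 1987). A compilation can write an order into every initial state, but this changes every problem file and destroys all symmetries between objects. Alternatively, it can rewrite only the domain and the goal, and let the plan choose an order with $n$ actions. It is natural to hope for something much shorter, because a single action with universal effects can store the result of an entire recursive Datalog computation. We show that this hope fails.

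Our contributions are as follows:

- In Section 3, we show that the optimal exponent for the plan overhead of symmetric compilations, taken over all domains, is 1. For compiled actions without universal effects, we determine the overhead of our hard domains up to a constant factor. For compiled actions without parameters, we determine it up to a polylogarithmic factor.
- In Section 4, we derive an almost tight bound on quantifier alternation in first-order logic with $k+1$ variables, on structures of arity $k+1$.
- In Section 5, we show that with numbered objects and static arithmetic tables, semipositive Datalog matches the running time of random access machines up to a factor $n^\varepsilon$. In this setting, eliminating negation need not square the grounding.

## 2 Background

All structures are finite and nonempty, and vocabularies consist of predicates and constants. We identify a structure with its universe of *objects* and its set of true ground atoms.

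### Axiom Programs and Datalog

An *axiom* $P(\vec x)\leftarrow\varphi(\vec x)$ has a first-order body $\varphi$. A *stratified axiom program* is a sequence of finite sets of axioms, its *strata*. All axioms for one predicate belong to one stratum. A body may use basic predicates and predicates of earlier strata freely, and those of its own stratum positively. The strata are evaluated in turn as least fixed points.

In *stratified Datalog*, every body is an existentially quantified conjunction of literals, possibly including equalities and inequalities. We then call the axioms *rules*. Rules may mention constants, and their variables range over all objects. A program is *semipositive* if it negates no derived predicate.

Every first-order formula can be translated into nonrecursive stratified Datalog, with one predicate per subformula (Abiteboul, Hull, and Vianu 1995).

### Planning Tasks

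A *domain* $D$ consists of a vocabulary, a stratified axiom program and finitely many action schemas. A schema has parameters $\vec x$, a first-order precondition, and for each basic predicate $P$ a first-order *update formula* $\varphi_P(\vec x,\vec y)$ that defines $P$ in the successor state. These formulas may use derived predicates. This format covers the conditional and universal effects of PDDL.

An action is *local* if it only changes atoms built from its own arguments and constants. PDDL actions without universal effects are local.

A *task* $\langle D,I,\gamma\rangle$ adds an initial basic structure $I$ and a goal sentence $\gamma$. A *plan* is an applicable sequence of ground actions that leads from $I$ to a state satisfying $\gamma$.

### Compilations

**Definition 1** (Compilation). A *compilation* of $\langle D,\gamma\rangle$ consists of

- a domain $D'$ with stratified Datalog axioms, whose vocabulary includes the basic predicates and constants of $D$,
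- a goal $\gamma'$, and
- for every object set $U$, a finite set $U^+$ of fresh objects that contains the new constants, and a set $F_U$ of ground basic atoms over $U\cup U^+$.

For every $I$ with universe $U$, the task $\langle D,I,\gamma\rangle$ must be solvable iff the task $\langle D',I\cup F_U,\gamma'\rangle$ over $U\cup U^+$ is solvable.

The compilation is *symmetric* if $F_U$ is invariant under all permutations of $U$ that fix the constants. Its *overhead* at $n$ is the largest increase in optimal plan length over all solvable tasks with $|U|=n$.

As usual for compilation schemes, the added facts must not depend on $I$, since they could otherwise contain the answer. We do not restrict the sizes of $D'$ and $U^+$, and we do not require $F_U$ to be computable. A symmetric compilation may, for instance, add any number of ordered fresh objects.

A predicate is *static* if no action changes it. The *ground size* of the compiled axioms is the number of ground rule instances that remain after discarding those in which a literal with an added static predicate is false in $F_U$.

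## 3 Plan Length of Symmetric Compilations

We begin with the upper bound, which applies the standard treatment of universal quantifiers on ordered structures.

**Theorem 1.** *Every $\langle D,\gamma\rangle$ has a compilation with overhead $0$. It also has a symmetric compilation with overhead at most $n$, in which $U^+=F_U=\emptyset$ and all new actions are local. Both can be computed in polynomial time.*

*Proof.* Suppose that $\mathit{First}$, $\mathit{Succ}$ and $\mathit{Last}$ describe a linear order of the objects. Put the axiom bodies into negation normal form and give every subformula $\psi$ a predicate $P_\psi$ in the same stratum. Literals, conjunctions, disjunctions and existential quantifiers translate directly into rules. For $\chi=\forall y\,\psi(\vec x,y)$, use

$$\begin{aligned}
A_\chi(\vec x,y)&\leftarrow \mathit{First}(y)\land P_\psi(\vec x,y),\\
A_\chi(\vec x,y)&\leftarrow \exists z\,(A_\chi(\vec x,z)\land\mathit{Succ}(z,y)\land P_\psi(\vec x,y)),\\
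P_\chi(\vec x)&\leftarrow\exists y\,(A_\chi(\vec x,y)\land\mathit{Last}(y)).
\end{aligned}$$

The intended interpretation is closed under these rules. Conversely, by induction on formulas, the least model of the rules derives $P_\psi$ wherever it satisfies $\psi$, so it is closed under the original axioms. The two programs therefore agree.

The first compilation puts the order into $F_U$. The second has two new action schemas. One starts a list with an arbitrary object, provided that nothing is listed yet. The other appends an unlisted object to the current last one. The goal and all original actions additionally require that every object is listed. ∎

For the lower bound, we play the game of axiom (1) on $k$-tuples. A tuple $(a_0,\dots,a_k)\in M$ is a move from its *source* $(a_0,\dots,a_{k-1})$ to its *target* $(a_1,\dots,a_k)$. The domain $D_k$ has the basic predicates $M$ and $T$, no constants, no actions, and the axiom

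$$S(x_1,\dots,x_k)\leftarrow\exists x_{k+1}\big(M(x_1,\dots,x_{k+1})\land\forall x_{k+2}\,(M(x_2,\dots,x_{k+2})\to S(x_3,\dots,x_{k+2}))\big).\tag{2}$$

The goal $\gamma_k=\forall\vec x\,(T(\vec x)\to S(\vec x))$ says that all marked positions are won. For $k=1$, axiom (2) is axiom (1).

**Theorem 2.** *Let $k\ge1$. Every symmetric compilation of $\langle D_k,\gamma_k\rangle$ has overhead*

1. *$\Omega((n/\log n)^{k/(k+1)})$,*
2. *$\Omega((n/\log n)^k)$ if its actions have no parameters, and*
3. *$\Omega(n)$ if its actions are local.*

*The constant factors depend on $k$ and on the compilation.*

A plan of length $\ell$ can be validated by a Datalog program with $O(\ell+1)$ strata, so we need small games that withstand many strata. The game trees of Kolaitis (1991) grow exponentially with the number of strata. We instead plant the lost positions in a random game. The analysis combines extension axioms (Fagin 1976) with existential pebble games (Kolaitis and Vardi 1995).

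### Games with Planted Lost Positions

Fix $k$, a number $p\ge1$ of variables and a number $b\ge2$ of *colours*, and let $h=b^k-1$. Take a de Bruijn sequence, that is, a word over the colours in which each word of length $k$ occurs exactly once as a window. Number its windows $0,\dots,h$ from right to left. The *level* of a $k$-tuple of coloured elements is the number of the window formed by its colours.

**Definition 2** (Pattern). A *pattern* on a set $Y$ of coloured elements consists of relations $L\subseteq Y^k$ and $M\subseteq Y^{k+1}$ such that

- (P1) all tuples of level 0 are in $L$,
- (P2) for each tuple in $M$, the level of the target is one less than that of the source, and
- (P3) no tuple in $M$ has both its source and its target in $L$.

A pattern on $V$ is *rich* if the following holds for every $Y\subseteq V$ with $|Y|<p+k$ and every new coloured element $*$. For each pattern on $Y\cup\{*\}$ that agrees with the given pattern on $Y$, there is a $c\in V\setminus Y$ with the colour of $*$ such that replacing $*$ with $c$ yields the restriction of the given pattern to $Y\cup\{c\}$.

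The relation $L$ will be the set of lost positions. It is not part of the planning task.

**Lemma 1.** *There is a constant $C$, depending only on $k$ and $p$, such that for every $b\ge2$ there is a rich pattern on at most $Cb\log b$ elements.*

*Proof.* Let $V$ have $m\ge p+k$ elements of each colour. Put all tuples of level 0 into $L$, and every other $k$-tuple independently with probability $1/2$. Then put every tuple permitted by (P2) and (P3) into $M$ independently with probability $1/2$.

Let $\alpha=2^{-2(p+k)^{k+1}}$. Fix $Y$, a colour for $*$ and a pattern on $Y\cup\{*\}$, and condition on the random pattern agreeing with it on $Y$. Each candidate $c$ is suitable with probability at least $\alpha$. Whether it is suitable depends only on the random choices for tuples over $Y\cup\{c\}$ that contain $c$, so these events are independent. By the union bound, richness fails with probability at most

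$$(bm+1)^{p+k}\cdot b\cdot\alpha^{-1}\cdot(1-\alpha)^{m-p-k}.$$

This is less than 1 if $m$ is a sufficiently large constant multiple of $\log b$. ∎

From now on, $(L,M)$ is a rich pattern on $V$.

**Lemma 2.** *On $(V,M)$, axiom (2) derives $S(\vec a)$ iff $\vec a\notin L$.*

*Proof.* By (P3), every move from a tuple in $L$ leaves $L$.

A tuple $\vec a\notin L$ has positive level. Extend the pattern on its entries by an element $*$ with the next colour of the de Bruijn sequence. Put all new $k$-tuples into $L$, and let $(\vec a,*)$ be the only new tuple in $M$. This is a pattern, so by richness $\vec a$ has a move into $L$.

Moves decrease the level, so induction on the level shows that every tuple outside $L$ is derived. The same two facts show that the body of (2) is false on $L$ when $S$ is interpreted as $V^k\setminus L$. Hence nothing else is derived. ∎

For $1\le i\le h$, let $Z_i$ be the set of injective partial maps $f$ from $V$ to $V$, defined on at most $p+k$ elements, that preserve

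- colours,
- membership and non-membership in $M$, and
- membership and non-membership in $L$ for tuples of level less than $i$.

Let $Z_i^+$ contain those $f\in Z_i$ for which, in addition, $f(\vec a)\in L$ implies $\vec a\in L$ for tuples of level $i$. For $i<h$, we have

$$Z_{i+1}\subseteq Z_i^+\subseteq Z_i.$$

All these sets are closed under restriction, and $Z_i$ is closed under inversion.

The key fact is that maps in $Z_i^+$ can be extended without giving up a level. From level $i$ upwards we answer only with won positions, which (P3) does not constrain.

**Lemma 3.** *If $f\in Z_i^+$ is defined on fewer than $p+k$ elements and $a\in V$, then $f$ has an extension in $Z_i^+$ that is defined on $a$.*

*Proof.* Assume that $f(a)$ is undefined. Let $Y$ be the range of $f$, let $*$ have the colour of $a$, and let $f^*=f\cup\{a\mapsto *\}$. Extend the pattern on $Y$ as follows. For tuples $\vec a$ over the domain of $f^*$ that contain $a$, put

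- $f^*(\vec a)$ into $M$ iff $\vec a\in M$, and
- $f^*(\vec a)$ into $L$ iff $\vec a\in L$ and $\vec a$ has level less than $i$.

Condition (P1) holds because $i\ge1$, and (P2) holds because $f^*$ preserves colours.

Suppose that a new tuple $f^*(\vec a)\in M$ violates (P3). Its source or its target contains $*$ and, being in $L$, has level less than $i$. So both have level at most $i$. On these levels, $f^*(\vec c)\in L$ implies $\vec c\in L$, for new tuples by construction and for old ones because $f\in Z_i^+$. Then $\vec a$ violates (P3) in $V$, a contradiction.

We have therefore defined a pattern. Richness provides an element $c$ that realizes it, and $f\cup\{a\mapsto c\}\in Z_i^+$. ∎

We also need two start positions. Take a tuple of $k$ distinct elements that is coloured like window $h$. Consider two patterns on its entries, both with $M=\emptyset$. In the first, $L$ contains only the tuples of level 0. In the second, $L$ also contains the tuple itself. By richness, we can realize both in $V$, one element at a time. This gives tuples $\vec w\notin L$ and $\vec v\in L$ such that the map $f_0:\vec w\mapsto\vec v$ is in $Z_h$.

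For a partial map $f$ on $V$ and a universe containing $V$, let $\hat f$ extend $f$ by the identity on all objects outside $V$. Call structures $\mathcal A$ and $\mathcal B$ on this universe *matched* if $\hat f$ is a partial isomorphism from $\mathcal A$ to $\mathcal B$ for every $f\in Z_1$ that extends $f_0$.

**Lemma 4.** *Let $\mathcal A$ and $\mathcal B$ be matched. Consider a stratified Datalog program with fewer than $h$ strata and at most $p$ variables per rule, whose constants denote objects outside $V$. It derives the same atoms over objects outside $V$ from $\mathcal A$ and from $\mathcal B$.*

*Proof.* We show by induction on $j<h$ that for every $f\in Z_{j+1}$ extending $f_0$, the map $\hat f$ preserves truth and falsity of the basic predicates and of the predicates in strata $1,\dots,j$. The lemma then follows with $f=f_0$. The case $j=0$ is the assumption.

Let $j\ge1$. We first show that for every $f\in Z_j^+$ extending $f_0$, the map $\hat f$ takes atoms of stratum $j$ derived from $\mathcal A$ to atoms derived from $\mathcal B$. We use an inner induction on the stage at which the atom is derived.

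Consider a rule instance that derives the atom at this stage. Restrict $f$ to the entries of $\vec w$ and the arguments of the atom. By Lemma 3, this restriction extends to some $f'\in Z_j^+$ that covers all values in $V$ of the variables of the rule. At most $p+k$ elements are needed for this.

Since $f'\in Z_j$, the outer induction shows that $\hat f'$ preserves the body literals with basic predicates or predicates of earlier strata. It preserves equalities and inequalities because it is injective. The remaining body literals are positive atoms of stratum $j$ from earlier stages, and the inner induction applies to them. So the image of the rule instance derives the image of the atom from $\mathcal B$.

Now let $f\in Z_{j+1}$. Both $f$ and $f^{-1}$ are in $Z_j^+$. Applying the same argument to $f^{-1}$ and $f_0^{-1}$, with $\mathcal A$ and $\mathcal B$ exchanged, gives the other direction. ∎

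### From Strata to Plans

*Proof of Theorem 2.* Fix a symmetric compilation with domain $D'$ and goal $\gamma'$. Let $r\ge1$ bound the number of parameters of its actions.

For any sequence $\pi$ of ground actions, there is a stratified Datalog program that derives a nullary atom iff $\pi$ is a plan for the given initial state. For each state along $\pi$, it has a copy of the predicates and axioms of $D'$. These are followed by the translations of the precondition and update formulas of the next action, or of $\gamma'$ for the last state. A final rule conjoins the preconditions and the goal.

This program has at most $s(|\pi|+1)$ strata and at most $p$ variables per rule, where $s$ and $p$ depend only on $D'$ and $\gamma'$. Its constants are those of $D'$ and the arguments in $\pi$.

Take a rich pattern for this $p$ from Lemma 1. Choose $b$ and $q$ with $q\cdot Cb\log b\le n$. Let $I$ consist of $q$ disjoint copies of $(V,M)$, padded with isolated objects to size $n$, and let $T$ mark $\vec w$ in each copy. By Lemma 2, the empty plan solves $\langle D_k,I,\gamma_k\rangle$. So the compiled task has a plan. Let $\pi$ be a shortest one. The overhead is at least $|\pi|$.

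Suppose that some copy, which we identify with $V$, contains no argument of $\pi$. Let $I'$ mark $\vec v$ instead of $\vec w$ in this copy. By Lemma 2, the task for $I'$ is unsolvable, and hence so is its compilation.

The structures $\mathcal A=I\cup F_U$ and $\mathcal B=I'\cup F_U$ are matched. Indeed, let $f\in Z_1$ extend $f_0$. Then $\hat f$ preserves the moves of $I$ because no move mixes $V$ with other objects. It preserves the marks because it is injective and maps $\vec w$ to $\vec v$. It preserves $F_U$ because $f$ extends to a permutation of $V$.

The validation program for $\pi$ distinguishes $\mathcal A$ from $\mathcal B$. By Lemma 4, it has at least $h$ strata. We have shown:

$$\pi\text{ has an argument in each of the }q\text{ copies,}\quad\text{or}\quad s(|\pi|+1)\ge b^k-1.\tag{3}$$

For part 1, let $b=\lfloor\delta(n/\log n)^{1/(k+1)}\rfloor$ for a small constant $\delta>0$, and let $q=b^k$. The first alternative in (3) gives $|\pi|\ge q/r$, so both give $|\pi|=\Omega(b^k)$.

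For part 2, let $q=1$ and $b=\lfloor\delta n/\log n\rfloor$. The first alternative is impossible.

For part 3, let $b$ be a constant with $b^k-1>2s$, and let $q=\Theta(n)$. Suppose again that $\pi$ has no argument in the copy $V$. We claim that every prefix of $\pi$ is applicable in $\mathcal B$ and makes the same changes to $\mathcal A$ and $\mathcal B$, all of them to atoms over objects outside $V$.

If this holds for a prefix, the two resulting states are still matched. The next precondition, the update formulas and the goal can be evaluated in these states with at most $2s$ strata. By Lemma 4, they have the same values in both states for arguments outside $V$. Since the next action is local, the claim extends to the next prefix. At the end, the goal holds in both states, a contradiction. Hence $\pi$ has an argument in every copy, and $|\pi|\ge q/r=\Omega(n)$. ∎

Part 3 is tight by Theorem 1. Part 2 is tight up to a factor $O(\log^k n)$: we can make $S$ basic and add one parameterless action that applies axiom (2) once as an effect. This needs at most $n^k$ steps and no axioms. So for evaluating (2) with parameterless actions in a symmetric compilation, having stratified Datalog available saves at most a polylogarithmic factor.

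Theorems 1 and 2 together give our main result.

**Corollary 1.** *The least $\alpha$ such that every domain and goal have a symmetric compilation into stratified Datalog with overhead $O(n^\alpha)$ is $\alpha=1$.*

The hard tasks are solved by the empty plan. The lower bounds therefore persist if a compilation may also multiply the original plan length by any factor.

## 4 Relationship to Finite-Variable Logic

Lemma 4 also bounds the number of alternations between $\exists$ and $\forall$, along a branch of a formula in negation normal form, that are needed to distinguish two structures.

Berkholz, Krebs, and Verbitsky (2015) prove a linear lower bound on this number for two variables, and a logarithmic one for three or more. Larger bounds are known for quantifier depth, which also counts consecutive quantifiers of the same kind (Berkholz and Nordström 2016). In particular, Grohe et al. (2023) show that $k+1$ variables can require depth $\Omega(n^{k/2})$. Their bound holds on graphs and with counting quantifiers. Ours uses a predicate of arity $k+1$ and does not cover counting, but it bounds alternations and allows any fixed number of variables.

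**Corollary 2.** *Let $k\ge1$ and $p\ge k+1$ be fixed. For all large $n$ there are two $n$-element structures of arity $k+1$ that can be distinguished with $k+1$ variables, but for which every distinguishing first-order sentence with $p$ variables has $\Omega((n/\log n)^k)$ alternations.*

*Proof.* Take $I$ and $I'$ from part 2 of the proof of Theorem 2. Unfolding axiom (2) $h$ times in $\gamma_k$ gives a distinguishing sentence. Each of its subformulas has at most $k+1$ free variables, so it can be written with $k+1$ variables.

A sentence with $p$ variables and $t$ alternations translates into Datalog with $O(t+1)$ strata and $p$ variables per rule. For this, use one predicate per subformula within existential blocks, and one per negated subformula within universal blocks. Lemma 4 gives $t=\Omega(h)$. ∎

The exponent is optimal. With $k+1$ variables, the partition of the $k$-tuples of both structures into types becomes stable after $O(n^k)$ refinements, so quantifier depth $O(n^k)$ always suffices.

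## 5 Eliminating Negation with a Small Grounding

We now drop symmetry and aim for semipositive Datalog, which obeys both the PDDL restriction on negation and the Datalog restriction on bodies.

We could apply the elimination of Grundke and Röger (2026) and then Theorem 1. However, their construction compares the stages of all pairs of atoms in a stratum, so complementing a $k$-ary predicate creates at least $n^{2k}$ ground atoms. We instead let the Datalog program run an efficient evaluation algorithm.

We use random access machines (RAMs) with a fixed program and numbers bounded by a polynomial in $n$. Addition, subtraction, multiplication, comparisons, loads and stores have unit cost, and memory is initially zero. The objects are numbered $0,\dots,n-1$, starting with the constants. A RAM computes a query if, given $n$, it reads the truth values of the ground basic atoms in lexicographic order and writes those of the output predicates in the same way.

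**Theorem 3.** *Let a query be computable by a RAM in time $O(n^a)$, where $a\ge1$ is at least the arity of every input and output predicate, and let $\varepsilon>0$. Then there is a semipositive Datalog program that defines the query on $I\cup F_U$ and has ground size $O(n^{a+\varepsilon})$. The fresh objects and the static facts $F_U$ are computable in polynomial time from $U$ alone.*

A Datalog program cannot overwrite a fact, and copying the memory at every step would square the running time. Heath, Kolesnikov, and Ostrovsky (2023) and Heath (2023) overcome the same obstacle for circuits with cycles, which they show to simulate RAMs with polylogarithmic overhead. Representing each wire by two atoms turns such a circuit into a ground program. We take from their work both the use of memory cells that are read only once and the routing of requests digit by digit. Our contribution in this section is to realize these ideas in a single lifted program for all $n$, and to apply it to axioms.

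*Proof.* Choose an integer $g\ge8/\varepsilon$ and let $d=\lceil ag\rceil+2$. Let $B$ be the least power of two with $B^g\ge n$ and $B\ge B_0$, for a sufficiently large constant $B_0$. Then $B=O(n^{1/g})$.

The fresh objects are the *digits* $0,\dots,B-1$. The digit $B-1$ and a fixed number of small digits are named by constants. Static facts identify the digits, give the $g$-digit number of each object as $\mathit{Code}(x,c_1,\dots,c_g)$, give the digits of $n$, and tabulate finitely many binary operations on digits.

A *record* is a tuple of a fixed number of digits. A function on records is *simple* if it is computed by a fixed straight-line program of binary digit operations. The numbers used by the RAM fit into records. Its arithmetic, as well as halving, parity and selection by a test, are simple.

**Step 1: Reading every address at most once.** An *address* is a string of $d$ digits. The addresses with leading digit 0 are the *times* $t<B^{d-1}$. Each ground input or output atom has its own address. It consists of a nonzero digit for the predicate, the codes of the arguments, and padding zeros. The record $W[u]$ at an input address $u$ holds the truth value of the atom. At an output address it is zero.

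We simulate the RAM by a process with a state record $R[t]$ for each time $t$. Simple functions of $R[t]$ give a record $W[t]$, stored at address $t$, and a *request*, which is an address or "none". The *answer* is the record at the requested address, or zero for "none". A simple function of $R[t]$ and the answer gives $R[t+1]$. We ensure that

- no address is requested twice,
- an address requested at time $t$ is a time at most $t$ or the address of an atom, and
- the address of an output atom is requested iff the atom is true.

The state holds $t$, $n$, the program counter and the registers. The memory of the RAM is a binary tree of depth $O(\log B)$ with the memory cells at its leaves. Its nodes are records $W[t]$, pointers are times, and missing subtrees contain only zeros.

For a load or store, the process walks from the root to the leaf, one node per step. It requests each existing node on the path and writes a new copy of it, creating missing nodes on the way. In each copy, the pointer along the path is replaced by the next time, at which the copy of the child will be written. The new root is kept in the state. The old nodes on the path are now unreachable and are never requested again.

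Each input address is requested when the RAM reads the atom. Each output address is requested when the RAM writes "true" for it. The simulation takes $O(n^a\log B)$ steps, which is less than $B^{d-1}$ by the choice of $B_0$. All later requests are "none".

**Step 2: Tables in Datalog.** A *table* $X$ is a partial map from tuples of digits to records. We represent it by predicates $X_e(\vec\imath,c)$, saying that digit $e$ of $X[\vec\imath]$ is $c$. An *assignment* over digit variables $\vec z$ has the form

$$X[\vec\imath]:=\varphi(Y[\vec\jmath],Y'[\vec\jmath\,'],\vec z)\quad\text{if }\psi(Y[\vec\jmath],Y'[\vec\jmath\,'],\vec z)=1.$$

Here $\varphi$ and $\psi$ are simple, and the indices consist of constants and variables from $\vec z$. The assignment reads at most two entries and applies only if they are defined.

To translate it, give each line of the straight-line programs a predicate $G(\vec z,c)$ for its value. Input lines copy a digit of an entry, a variable, a constant or a digit of $n$. Every other line gets a rule

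$$G(\vec z,c)\leftarrow\exists c'\,\exists c''\,\big(G'(\vec z,c')\land G''(\vec z,c'')\land\mathit{Op}(c',c'',c)\big).$$

For the output lines $G_e$ of $\varphi$ and $G_\psi$ of $\psi$, add

$$X_e(\vec\imath,c)\leftarrow G_e(\vec z,c)\land G_\psi(\vec z,1)\land Y_1(\vec\jmath,c')\land Y'_1(\vec\jmath\,',c''),$$

where the variables outside the head are existentially quantified. A static predicate restricts all variables to digits. The rules contain no negation and have at most $|\vec z|+3$ variables.

An assignment can use both an index $r$ and its successor $r+1$ at the cost of one more variable. We write one copy of it for each length of the carry, with $r=(\vec y,c,B-1,\dots,B-1)$, $r+1=(\vec y,c',0,\dots,0)$ and the test $c'=c+1$.

In this way, assignments define $R[0]$, compute $W[t]$ and the request $Q_0[t]$ from $R[t]$, and compute $R[t+1]$ from $R[t]$ and the answer. It remains to deliver the answers. A direct rule would mention both a time and an address and thus have about $2d$ variables.

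**Step 3: Routing.** For $1\le j\le d$, we use a table $Q_j[u,r]$, where $u$ has $j$ digits and $r$ has $d-j$ digits. Its intended value is the $r$-th requested address that starts with $u$, counting from 0 in order of time. There is room for all such requests because no address is repeated. For $j=0$, the prefix $u$ is empty and $Q_0$ is the table from Step 2.

Let $j<d$. We say that $Q_j[u,r]$ *continues with* $c$ if it is an address whose $(j+1)$-th digit is $c$. The assignments

$$N_j[u,c,0]:=0,\qquad N_j[u,c,r+1]:=N_j[u,c,r]+\begin{cases}1&\text{if }Q_j[u,r]\text{ continues with }c,\\0&\text{otherwise}\end{cases}$$

count such entries. If $Q_j[u,r]$ continues with $c$, then it belongs in $Q_{j+1}[uc,r']$, where $r'=N_j[u,c,r]<B^{d-j-1}$.

We move it there through tables $P_{j,0},\dots,P_{j,d-j}$, changing $r$ into $r'$ one digit at a time:

- (a) Set $P_{j,0}[u,c,r]:=(Q_j[u,r],N_j[u,c,r])$ if $Q_j[u,r]$ continues with $c$.
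- (b) For $1\le i\le d-j$, set $P_{j,i}[u,c,y']:=P_{j,i-1}[u,c,y]$. Here $y'$ is $y$ with its $i$-th lowest digit replaced by a new variable. The test requires this variable to equal the $i$-th lowest digit of the stored $r'$.
- (c) Set $Q_{j+1}[uc,y]$ to the address stored in $P_{j,d-j}[u,c,0y]$.

No two requests use the same entry, by the usual argument for packing on a butterfly network (Leighton 1992). Consider positions $r_1<r_2$ with the same $u$ and $c$. Their destinations satisfy

$$0<r_2'-r_1'\le r_2-r_1.$$

If they met in $P_{j,i}$, then $r_1$ and $r_2$ would agree in all but their $i$ lowest digits, so $r_2-r_1<B^i$. Moreover, $B^i$ would divide $r'_2-r'_1$. This is impossible.

The answers return along the same routes. Each table $Q_j$ and $P_{j,i}$ has a *companion* table with the same indices.

- If $Q_d[u]$ is defined, its companion entry is set to $W[u]$.
- Each assignment in (a)–(c) has a reverse assignment with the same variables and test. It reads the entry from which the request was sent, and sets the companion of this entry to the companion of the entry to which the request was sent.
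- If $Q_0[t]$ is "none", its companion entry is set to zero.

The companion of $Q_0[t]$ is the answer at time $t$.

Finally, rules with $\mathit{Code}$ atoms connect the tables to the objects. They define $W$ at the address of an input atom from the atom or its negation, and set $W$ to zero at output addresses. They derive an output atom if $Q_d$ is defined at its address. Only basic predicates are negated.

**Correctness.** Give all tables their intended values. The counter $N_j[u,c,r]$ is defined iff all $Q_j[u,\tilde r]$ with $\tilde r<r$ are. An entry of $P_{j,i}$ is defined iff a request passes through it, and a companion entry holds the answer to the request in the corresponding entry. These values are unique because routes do not meet. Let a line predicate $G$ hold the value of its line whenever the entries on which the line depends are defined. This interpretation is closed under all rules, so the least model contains no other facts.

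Conversely, we show by induction on $t$ that $R[t]$, the route of the request at time $t$, and its answer are derived. The state $R[t]$ is the initial one or follows from time $t-1$, and it yields $W[t]$ and $Q_0[t]$. A request "none" is answered immediately.

Suppose that the request has reached $Q_j[u,r]$ with $j<d$. All entries $Q_j[u,\tilde r]$ with $\tilde r<r$ belong to earlier times and are derived. So the required counter is derived, and the request reaches $Q_{j+1}$. When it reaches $Q_d$, the requested record is available by Step 1, and the answer returns to time $t$. Hence exactly the true output atoms are derived.

**Size.** Every assignment has at most $d+2$ variables, so each of its rules has at most $B^{d+5}$ ground instances. The rules with $\mathit{Code}$ atoms have $O(n^aB)$ instances. The number of rules does not depend on $n$. Since $d+5\le ag+8$, the ground size is $O(n^{a+8/g})\subseteq O(n^{a+\varepsilon})$. ∎

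Let the *width* of an axiom program be the least $w\ge1$ that bounds the arities of its predicates and the number of free variables of every subformula of a body. The standard grounding, with one node per instance of a subformula, has size $O(n^w)$.

**Corollary 3.** *For every domain with axioms of width $w$, every goal and every $\varepsilon>0$, there is a compilation, in general not symmetric, that leaves the set of plans unchanged and whose axioms form a semipositive Datalog program of ground size $O(n^{w+\varepsilon})$.*

*Proof.* In negation normal form, the standard grounding of a stratum is an AND/OR graph with $O(n^w)$ nodes and edges. Its least fixed point can be computed in linear time by counting the true children of each node (Dowling and Gallier 1984). A RAM therefore evaluates all strata in time $O(n^w)$. Replace the axioms with the program from Theorem 3. In the actions and the goal, restrict all variables to the original objects by a static predicate. ∎

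For example, axiom (2) has width $k+1$. The complement of $S$ thus needs only $O(n^{k+1+\varepsilon})$ ground rules, compared to at least $n^{2k}$ atoms for stage comparison.

## 6 Conclusion and Future Work

Compiling PDDL axioms into Datalog is cheap if the initial state may be extended by a numbering of the objects and small arithmetic tables. Plans stay the same, and even semipositive Datalog suffices with almost the standard exponent for the grounding. If the added facts must treat all objects alike, the plan can construct an order in $n$ steps. No bound $O(n^{1-\varepsilon})$ is achievable for all domains, even with stratified negation, universal effects and arbitrarily many auxiliary objects.

Our general lower bound approaches the exponent 1 only as the arity of the predicates grows. For a fixed domain and unrestricted actions, a gap remains. For axiom (1), the optimal symmetric overhead lies between $\Omega(\sqrt{n/\log n})$ and $n$. We do not know whether a single domain requires $n^{1-o(1)}$ additional actions.

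Theorem 3 is an asymptotic result. Its programs have large constant factors and predicates of high arity over a small set of digits. Whether a variant of the construction can outperform stage comparison on tasks of realistic size is an empirical question.
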